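# Optimal Uniform Convergence of Multiclass Adversarial Training with Square-root Geometric Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training changes the learning objective, so it is important to know how far it moves the decision boundary. For two classes, recent work shows that optimal robust classifiers converge uniformly to the Bayes classifier, at a rate linear in the attack radius $\epsilon$ when the Bayes boundary is regular. In this paper, we determine the optimal rate for three or more classes. We first prove that for any norm on $\mathbb R^d$ and $G$-Lipschitz log-densities, every optimal robust classifier agrees with the Bayes classifier wherever the log-likelihood margin exceeds $8\sqrt{Gd\epsilon}$, provided $Gd\epsilon\le1$. The bound does not depend on the number of classes, and its order is attained by empirical minimizers with $\tilde O(\epsilon^{-d})$ samples. We then show that the rate $\sqrt\epsilon$ cannot be improved for any norm, even for three Gaussian classes, because adversarial training displaces the junctions where three classes meet. These junctions also force an accuracy–robustness trade-off of order $\epsilon^{3/2}$, which we prove is tight for Gaussian mixtures under Euclidean attacks.

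## 1 Introduction

Accurate classifiers can often be fooled by small input perturbations (Szegedy et al., 2014). The standard defense is adversarial training, which minimizes the worst loss over a ball of radius $\epsilon$ around each input (Madry et al., 2018). Its solution generally differs from the Bayes classifier, and the difference can reduce natural accuracy (Tsipras et al., 2019). An average error bound says little about this difference, since a tiny mislabeled set can expose a much larger region to attack. This calls for guarantees that hold at every input.

Morris and Murray (2024) proved such a guarantee for binary classification, showing Hausdorff convergence to the Bayes classifier at rate $O(\epsilon^{1/(d+2)})$. Morris, Murray and Stinson (2026) obtained the rate $O(\epsilon)$ for sufficiently regular Bayes classifiers and also treated empirical minimizers. For three or more classes, to our knowledge, even qualitative uniform convergence has remained open. A classifier is then no longer described by a single set, randomization can help, and the Bayes boundary has singular points even when the densities are analytic.

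In this paper, we resolve the multiclass problem. We relabel a ball with its locally dominant class and match the mass lost by all other classes against the mass gained. Different classes cannot be robustly correct at the same point, so only the largest competing density enters the comparison. This yields uniform convergence at rate $\sqrt\epsilon$ for any number of classes.

We next ask *whether smooth data restore the linear rate known for two classes*. The answer is negative. Adversarial training penalizes the area of the decision boundary, and a junction of three classes can usually be moved to reduce that area. Moving it by $r$ gains order $\epsilon r$ in robustness and costs order $r^3$ in accuracy. We turn this balance into a lower bound of order $\sqrt\epsilon$ for every optimal classifier.

**Contributions.** Our main results are the following.

- We prove the rate $O(\sqrt{Gd\epsilon})$ for deterministic and randomized minimizers under every norm, with optimal dependence on $G$ and $d$. We extend it to deterministic empirical minimizers and, with a logarithmic loss, to cross-entropy training.
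- We prove a matching $\Omega(\sqrt\epsilon)$ bound at triple junctions. For Euclidean attacks it holds unless all three angles equal $120^\circ$, and for randomized classifiers it holds at those junctions too.
- For three equally likely isotropic Gaussians with non-collinear means, we determine when robustness to small Euclidean attacks costs accuracy, and show that the cost is then $\Theta(\epsilon^{3/2})$.

## 2 Related Work

**Optimal Robust Classifiers for Two Classes.** Bhagoji et al. (2019) and Pydi and Jog (2020) expressed the optimal adversarial risk through optimal transport. Bungert et al. (2023) identified adversarial training with a nonlocal perimeter penalty, whose limit was computed by Bungert and Stinson (2024). The uniform estimates of Morris and Murray (2024) and Morris, Murray and Stinson (2026) are closest to our work. We claim no new exponent for two classes.

**Optimal Robust Classifiers for Many Classes.** García Trillos et al. (2023) gave a multimarginal transport formulation of the optimal risk, and Dai et al. (2023) gave a hypergraph formulation. Gnecco-Heredia et al. (2025) studied when randomization helps on discrete distributions. Dobriban et al. (2023) analyzed two Gaussian classes and three with collinear means. These works do not give uniform convergence rates for general multiclass data.

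Our proofs draw on several classical ideas. The relabeling step resembles exchange arguments for vertex packing (Nemhauser and Trotter, 1975). Volume growth and blow-up arguments are standard for minimal partitions (Maggi, 2012). Chambolle et al. (2012) observed that the sum of total variations is not a tight relaxation at a triple junction. Our translation argument for symmetric Gaussians parallels the paired calibrations of Lawlor and Morgan (1994).

## 3 Preliminaries

**Data and Bayes Classifier.** Fix a norm $\|\cdot\|$ on $\mathbb R^d$, $d\ge2$, with dual norm $\|\cdot\|_*$ and open balls $B(x,r)$. Distances and Lipschitz constants refer to this norm, while $|\cdot|$ is Euclidean. There are $K\ge2$ classes with positive continuous joint densities $p_y=e^{u_y}$, so $\sum_y\int p_y=1$. Write $P_y(A)=\int_Ap_y$.

The *margin* $M(x)$ is the difference between the two largest values among $u_1(x),\dots,u_K(x)$. The Bayes boundary $\Gamma=\{M=0\}$ is assumed nonempty, and $A_y$ is the open set where $u_y$ is the unique maximum. The Bayes classifier $\chi$ selects the first maximizing class. The distribution is *nondegenerate* if every $u_y$ is $C^1$ and $\nabla u_i\ne\nabla u_j$ wherever two distinct classes $i,j$ are both maximal.

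**Adversarial Risk.** Let $\Pi_{\rm rand}$ be the set of Borel maps $\pi$ from $\mathbb R^d$ to the probability simplex on the classes. Let $\Pi_{\rm det}$ consist of those taking values in the vertices, which we identify with labels. Define
$$
\pi_y^\epsilon(x)=\inf_{z\in B(x,\epsilon)}\pi_y(z),\qquad R_\epsilon(\pi)=1-\sum_y\int p_y\pi_y^\epsilon ,
$$
with $\pi_y^0=\pi_y$. For $\Pi\in\{\Pi_{\rm det},\Pi_{\rm rand}\}$, the excess risk is $\mathcal E_\epsilon(\pi)=R_\epsilon(\pi)-\inf_\Pi R_\epsilon$. A *minimizer* is a classifier in $\Pi$ with $\mathcal E_\epsilon(\pi)=0$. Statements apply to both choices of $\Pi$ unless one is specified. Appendix A shows that minimizers exist and that closed balls give the same risk.

## 4 Uniform Convergence of Optimal Robust Classifiers

In this section, we bound the region where an optimal robust classifier can differ from the Bayes classifier. We begin with the population risk, then turn to finite samples and the cross-entropy loss.

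### 4.1 Geometric Error under the Population Risk

**Definition 1 (Geometric Error).** For $\Omega\subset\mathbb R^d$, let
$$
\operatorname{GE}_\Omega(\pi)=\sup\{\operatorname{dist}(x,\Gamma):x\in\Omega,\ \pi(x)\ne\chi(x)\},\qquad \sup\emptyset=0 .
$$

No null set is discarded in this definition. For two classes, a small geometric error places the decision region between a small erosion and a small dilation of the Bayes region. For more classes, one cannot require Hausdorff convergence of each decision region, because a third label may be placed on an interface at no cost.

**Lemma 2 (Relabeling Inequality).** Fix a class $y$, a point $c$ and $r>0$. Put
$$
p_{-y}=\max_{j\ne y}p_j,\qquad T(w)=c+\frac{r(w-c)}{r+2\epsilon},\qquad \kappa=(1+2\epsilon/r)^d .
$$
Then every $\pi\in\Pi$ satisfies
$$
\mathcal E_\epsilon(\pi)\ge\int_{B(c,r)}\big[p_y(z)-\kappa\,p_{-y}(T^{-1}z)\big]\big(1-\pi_y^\epsilon(z)\big)\,dz .
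$$

A suitable choice of $r$ converts this into a bound at a single input.

**Theorem 3 (Excess Adversarial Risk Controls Pointwise Error).** Let $x\in A_y$ and
$$
M(x)\ge m\ge\max\{8\sqrt{Gd\epsilon},\,16G\epsilon\}.
$$
If every $u_j$ is $G$-Lipschitz on $B(x,m/(4G))$, then every $\pi\in\Pi$ satisfies
$$
1-\pi_y(x)\le\frac{\mathcal E_\epsilon(\pi)}{(1-e^{-m/4})\,P_y(B(x,\epsilon))}.
$$
In particular, every minimizer agrees with $\chi$ at $x$.

**Corollary 4 (Uniform Convergence Rate).** Suppose the distribution is nondegenerate, $\Omega$ is compact, and every $u_j$ is $G$-Lipschitz on $\Omega+B(0,1)$. There is $\alpha>0$ with $M\ge\alpha\operatorname{dist}(\cdot,\Gamma)$ on $\Omega$. For all small $\epsilon$, every minimizer $\pi$ has the following properties.

1. $\operatorname{GE}_\Omega(\pi)\le8\sqrt{Gd\epsilon}/\alpha$.
2. Suppose $B(c,\rho)\subset A_y\cap\Omega$, and let $s=(2G+4d/\rho)\epsilon/\alpha$. If $s+2\epsilon\le\rho/2$, then $\pi$ outputs $y$ on $B(c,\rho-s-\epsilon)$.

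The second statement gives a linear rate wherever the Bayes regions contain tangent balls of a fixed radius. Without such regularity, the threshold of Theorem 3 is optimal within a factor of eight.

**Proposition 5 (Necessity of the Dependence on $G$ and $d$).** For every norm and all $G,\epsilon>0$ with $Gd\epsilon\le1$, there is a distribution with $G$-Lipschitz log-densities for which every deterministic minimizer differs from $\chi$ at a point of margin $\sqrt{Gd\epsilon}$.

These four results are proved in Appendix B.1.

### 4.2 Geometric Error under the Empirical Risk

Given independent samples $(X_i,Y_i)_{i\le n}$, an *empirical minimizer* maximizes $\sum_i\pi^\epsilon_{Y_i}(X_i)$ over $\Pi_{\rm det}$.

**Theorem 6 (Uniform Convergence from Samples).** Let $\Omega$ be compact and let every $u_j$ be $G$-Lipschitz on $\Omega+B(0,1)$. There are $C,\epsilon_0>0$, independent of $n$ and $\epsilon$, such that the following holds whenever $\epsilon<\epsilon_0$, $n\ge3$ and $n/(\log n)^{3/2}\ge C\epsilon^{-d}$. With probability at least $1-C/n$, every empirical minimizer agrees with $\chi$ at every $x\in\Omega$ with $M(x)\ge32\sqrt{Gd\epsilon}$.

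Appendix B.2 contains the proof. The sample size is optimal up to the logarithm. If $n=o(\epsilon^{-d})$, the balls around the samples leave points of constant margin uncovered, and their labels are unconstrained.

### 4.3 Pointwise Error under the Cross-entropy Loss

Let $\eta_y=p_y/\sum_jp_j$ be the posterior probability of class $y$.

**Theorem 7 (Uniform Consistency of Adversarial Cross-entropy).** Let $\Omega$ and $G$ be as in Theorem 6. For all small $\epsilon$, every minimizer of $-\sum_y\int p_y\log\pi_y^\epsilon$ over $\Pi_{\rm rand}$ satisfies
$$
\pi_y(x)\ge\Big(1-5\sqrt{Gd\epsilon\log(1/\epsilon)}\Big)\eta_y(x)\qquad\text{for all }x\in\Omega\text{ and all }y .
$$

Thus the total variation distance between $\pi(x)$ and $\eta(x)$ is at most $5\sqrt{Gd\epsilon\log(1/\epsilon)}$ throughout $\Omega$. The proof is in Appendix B.3.

## 5 Necessity of the Square-root Rate at Triple Junctions

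The distribution in Proposition 5 depends on $\epsilon$. In this section, we show that with three classes the same rate occurs for fixed smooth distributions.

### 5.1 Instability of Triple Junctions

**Definition 8 (Triple Junction).** A point $x_0$ is a *triple junction* if exactly three classes, say $1,2,3$, are maximal there, their log-densities are $C^1$ near $x_0$, and the vectors $g_i=\nabla u_i(x_0)$ are affinely independent.

The classifier $\chi_0(z)=\arg\max_{i\le3}\langle g_i,z\rangle$ divides the plane $E=\operatorname{span}(g_1-g_2,g_1-g_3)$ into three sectors. Let $a_{12},a_{13},a_{23}$ be the Euclidean unit vectors along their boundary rays. For $t\in E$, put $N(t)=\|t^\perp\|_*$, where $t^\perp$ is the rotation of $t$ by $90^\circ$ in $E$. The junction is *balanced* if $z=0$ minimizes $\sum_{i<j}N(a_{ij}-z)$ over $E$.

For the Euclidean norm, balance means $a_{12}+a_{13}+a_{23}=0$. Equivalently, the three angles equal $120^\circ$, or the $g_i$ form an equilateral triangle.

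**Theorem 9 (Geometric Error and Trade-off at a Junction).** Let $x_0$ be a triple junction and $\Omega$ a neighborhood of it. Suppose that the junction is unbalanced, or that the norm is Euclidean and $\Pi=\Pi_{\rm rand}$. There is $c>0$ such that for all small $\epsilon$:

1. Every minimizer satisfies $\operatorname{GE}_\Omega(\pi)\ge c\sqrt\epsilon$.
2. Every $\pi\in\Pi$ satisfies $\mathcal E_0(\pi)+\mathcal E_\epsilon(\pi)\ge c\,\epsilon^{3/2}$.

We prove this in Appendix C. The second statement applies to all classifiers, however they are trained.

**Remark.** Unbalanced junctions exist for every norm. Take three identity-covariance Gaussians whose means lie in a fixed plane and form a triangle with angle close to $180^\circ$ at the first mean. The first sector is then narrow, so $N(a_{13}-a_{12})<N(a_{13})$. By the triangle inequality, $z=a_{12}$ is strictly better than $z=0$ in Definition 8. Corollary 4 and Theorem 9 therefore give $\operatorname{GE}_\Omega(\pi)=\Theta(\sqrt\epsilon)$ on every compact neighborhood of the junction.

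### 5.2 Exact Order of the Trade-off for Gaussian Mixtures

We now take the Euclidean norm and equally likely classes $\mathcal N(\mu_y,I)$ with distinct means. For two such classes, the Bayes classifier remains optimal under small attacks (Bhagoji et al., 2019; Dobriban et al., 2023).

**Theorem 10 (Robustness of the Nearest-mean Classifier).**

1. There is $C$ such that, for all small $\epsilon$ and every $\pi\in\Pi_{\rm rand}$,
$$
R_\epsilon(\pi)\ge R_\epsilon(\chi)+\tfrac12\mathcal E_0(\pi)-C\epsilon^{3/2}.
$$
2. If the means form a regular simplex with edge length greater than $2\epsilon$, then $\chi$ minimizes $R_\epsilon$ over $\Pi_{\rm det}$.

**Corollary 11 (Three Gaussian Classes).** Let $K=3$ with non-collinear means, and let $\epsilon\to0$.

1. If the triangle of means is not equilateral, then $\mathcal E_\epsilon(\chi)=\Theta(\epsilon^{3/2})$, and every minimizer has $\mathcal E_0(\pi)=\Theta(\epsilon^{3/2})$. No deterministic minimizer is the argmax of three distinct affine functions.
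2. If the triangle is equilateral, then $\chi$ is an optimal deterministic classifier, and randomization lowers the optimal adversarial risk by $\Theta(\epsilon^{3/2})$.

Both results are proved in Appendix D.

## 6 Conclusion and Future Work

We have shown that the optimal uniform convergence rate of multiclass adversarial training is $\sqrt\epsilon$. Triple junctions attain this rate for smooth data and create a trade-off that is absent for two equally likely isotropic Gaussians. It remains open whether the logarithm in Theorem 7 can be removed, and whether Theorem 6 extends to randomized empirical minimizers. The leading constants in Corollary 11 are also undetermined.

## Appendix A. Existence of Minimizers and Choice of Balls

The set $\{\pi_y^\epsilon<t\}=\{\pi_y<t\}+B(0,\epsilon)$ is open, so $\pi_y^\epsilon$ is Borel.

For any set $A$, the level set $\{\operatorname{dist}(\cdot,A)=\epsilon\}$ is null. Each of its points lies on the boundary of an open ball that misses it, so it has no density points. Applying this to $A=\{\pi_y<t\}$ for rational $t$ shows that open and closed balls give the same $\pi_y^\epsilon$ almost everywhere.

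For existence, take a minimizing sequence $\pi_n$ and put $f_{y,n}=(\pi_n)_y^\epsilon$. By compactness of $\Gamma$-convergence (Dal Maso, 1993, Theorem 8.5), along a subsequence there are functions $f_y$ such that $\limsup f_{y,n}(x_n)\le f_y(x)$ for all $x_n\to x$, and $f_{y,n}(x_n)\to f_y(x)$ for some $x_n\to x$.

If $x_1,\dots,x_K\in B(z,\epsilon)$, the latter sequences eventually lie in this ball, so $\sum_yf_y(x_y)\le1$. Define $\pi_y(z)=\sup_{B(z,\epsilon)}f_y$ and give any remaining probability to class 1. This Borel classifier satisfies $\pi_y^\epsilon\ge f_y\ge\limsup f_{y,n}$. Fatou's lemma shows that it is optimal, for either the adversarial risk or the cross-entropy. The construction preserves values in $\{0,1\}$.

## Appendix B. Proofs of Uniform Convergence

### B.1 Population Risk

**Proof of Lemma 2.** Let $\pi'$ output $y$ on $B(c,r+\epsilon)$ and equal $\pi$ elsewhere. Class $y$ gains robust accuracy at least $\int_{B(c,r)}p_y(1-\pi_y^\epsilon)$. The other classes together lose at most
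$$
\int_{B(c,r+2\epsilon)}p_{-y}\sum_{j\ne y}\pi_j^\epsilon .
$$
For $w$ in this ball, $\|w-Tw\|<2\epsilon$. The midpoint $z$ of $w$ and $Tw$ therefore satisfies
$$
\sum_{j\ne y}\pi_j^\epsilon(w)\le1-\pi_y(z)\le1-\pi_y^\epsilon(Tw).
$$
Change variables by $T$, whose Jacobian is $1/\kappa$, and use $\mathcal E_\epsilon(\pi)\ge R_\epsilon(\pi)-R_\epsilon(\pi')$. ∎

**Proof of Theorem 3.** Take $c=x$ and $r=m/(4G)-2\epsilon$. Then $r\ge m/(8G)\ge2\epsilon$ and
$$
\log\kappa\le2d\epsilon/r\le16Gd\epsilon/m\le m/4 .
$$
For all $z,w\in B(x,r+2\epsilon)$, the Lipschitz assumption gives $p_{-y}(w)\le e^{-m/2}p_y(z)$. The bracket in Lemma 2 is thus at least $(1-e^{-m/4})p_y(z)$. Restrict the integral to $B(x,\epsilon)$, where $\pi_y^\epsilon(z)\le\pi_y(x)$. ∎

**Proof of Corollary 4.** Suppose no $\alpha$ exists. There are then $x_n\to x$ in $\Omega$, with the same two leading classes $i,j$, such that $M(x_n)/\operatorname{dist}(x_n,\Gamma)\to0$. Both classes are maximal at $x$, so $\nabla(u_i-u_j)(x)\ne0$. Moving from $x_n$ by $O(M(x_n))$ reverses the sign of $u_i-u_j$ and hence crosses $\Gamma$, a contradiction.

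Statement 1 follows from Theorem 3 with $m=8\sqrt{Gd\epsilon}$.

For statement 2, take $r=\rho-s-2\epsilon\ge\rho/2$. Every $w\in B(c,r+2\epsilon)$ satisfies
$$
M(w)>\alpha s\ge2G\epsilon+\log\kappa,\qquad u_y(Tw)\ge u_y(w)-2G\epsilon .
$$
The bracket in Lemma 2 is therefore positive. Hence $\pi_y^\epsilon=1$ almost everywhere on $B(c,r)$, which forces $\pi_y=1$ everywhere on $B(c,r+\epsilon)$. ∎

**Proof of Proposition 5.** Put $r=\sqrt{d\epsilon/G}$ and $m=Gr\le1$. Take two classes with
$$
u_1(x)=b+G(r-\|x\|),\qquad u_2(x)=b-\tfrac G2(\|x\|-L)_+ ,
$$
where $b$ normalizes the distribution. Then $0\in A_1$ and $M(0)=m$. For large $L$, Theorem 3 shows that a minimizer outputs 2 outside $B(0,L/2)$.

Suppose it outputs 1 at the origin, and let $S=\{\pi_1^\epsilon=1\}$. If $S$ is null, the constant classifier 2 is strictly better. Otherwise let $v=\operatorname{vol}(S\cap B(0,r))$. The robust accuracy of $\pi$ minus that of the constant classifier is at most
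$$
e^b\big[\operatorname{vol}S+(e^m-1)v-\operatorname{vol}(S+B(0,2\epsilon))\big].
$$
With $\omega=\operatorname{vol}B(0,1)$, the Brunn–Minkowski inequality gives
$$
\operatorname{vol}(S+B(0,2\epsilon))-\operatorname{vol}S\ge2d\epsilon\,\omega^{1/d}(\operatorname{vol}S)^{1-1/d}\ge2d\epsilon v/r=2mv .
$$
The middle term is positive and $e^m-1<2m$. The constant classifier is again strictly better, a contradiction. ∎

### B.2 Empirical Risk

We use the following consequence of García Trillos and Slepčev (2015, Theorem 1.1). Let a probability density on a Euclidean ball in $\mathbb R^d$, $d\ge2$, be bounded above and away from zero. With probability $1-O(1/n)$, it can be coupled with its $n$-sample empirical measure so that paired points are at distance $O\big(((\log n)^{3/2}/n)^{1/d}\big)$.

**Proof of Theorem 6.** Put $m=32\sqrt{Gd\epsilon}$ and $R=m/(8G)$, and assume $R<1$. Choose a Euclidean ball $Q\supset\Omega+B(0,1)$. Let $n_j$ count the samples of class $j$ in $Q$, and put $\theta_j=n_j/(nP_j(Q))$.

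By Hoeffding's inequality and the coupling result, the following hold for all $j$ with probability at least $1-C/n$:

- We have $|\log\theta_j|=O(\sqrt{\log n/n})=O(\epsilon)$, which is at most $m/8$ for small $\epsilon$.
- The measure giving mass $1/n$ to each class-$j$ sample in $Q$ can be coupled with $\theta_jP_j|_Q$ at distance at most $\epsilon/2$.

Work on this event. Fix an empirical minimizer $\pi$ and $x\in\Omega\cap A_y$ with $M(x)\ge m$. Define
$$
Z=\{\pi_y^{\epsilon/2}=0\},\qquad W_j=\{\pi_j^{\epsilon/2}=1\},\qquad W=\bigcup_{j\ne y}W_j .
$$
The sets $W_j$ are disjoint, and the midpoint argument gives $W+B(0,\epsilon)\subset Z$.

For $s>0$ with $s+3\epsilon\le R$, relabel $B(x,s+3\epsilon/2)$ by $y$. Any class-$y$ sample coupled to a point of $Z\cap B(x,s)$ was not robustly correct and now is. Any sample of a class $j\ne y$ that ceases to be robustly correct is coupled only to points of $W_j\cap B(x,s+3\epsilon)$. Optimality gives
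$$
\theta_yP_y(Z\cap B(x,s))\le\sum_{j\ne y}\theta_jP_j(W_j\cap B(x,s+3\epsilon)).
$$
For $z,w\in B(x,R)$ and $j\ne y$, we have $\theta_yp_y(z)\ge e^{m/2}\theta_jp_j(w)$. Consequently,
$$
e^{m/2}\operatorname{vol}(Z\cap B(x,s))\le\operatorname{vol}(W\cap B(x,s+3\epsilon)).\tag{1}
$$

Suppose $\pi(x)\ne y$, and set
$$
\rho_k=\left(\frac{\operatorname{vol}(W\cap B(x,4k\epsilon))}{\operatorname{vol}B(0,\epsilon)}\right)^{1/d}\le4k .
$$
Since $B(x,\epsilon/2)\subset Z$, inequality (1) with $s=\epsilon$ gives $\rho_1>0$. The set $Z\cap B(x,(4k+1)\epsilon)$ contains $(W\cap B(x,4k\epsilon))+B(0,\epsilon)$. As long as $4(k+1)\epsilon\le R$, Brunn–Minkowski and (1) yield
$$
\rho_{k+1}\ge e^{m/(2d)}(\rho_k+1).
$$
It follows that
$$
4(k+1)\ge\rho_{k+1}\ge\sum_{i=1}^ke^{im/(2d)}>\frac{mk(k+1)}{4d},
$$
so $k<16d/m$. However, $k=\lceil16d/m\rceil$ is admissible for small $\epsilon$, because $4(k+1)\epsilon\le m/(16G)+8\epsilon\le R$. This is a contradiction. ∎

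### B.3 Cross-entropy Loss

**Proof of Theorem 7.** Put $\delta=4\sqrt{Gd\epsilon\log(1/\epsilon)}$ and $R=\delta/(4G)$. Fix $x\in\Omega$ and $y$, and define $\beta$ by
$$
\frac{\beta}{1-\beta}=e^{-\delta}\frac{\eta_y(x)}{1-\eta_y(x)} .
$$
Then $\beta\ge e^{-\delta}\eta_y(x)$. Let $a=\min(\pi_y^\epsilon,\beta)$ and $F(s)=\int_{B(x,s)}(\beta-a)$.

On $B(x,s+\epsilon)$, raise $\pi_y$ to $\beta$ wherever it is smaller, and scale the other probabilities proportionally. The loss of class $y$ increases nowhere, and on $B(x,s)$ it decreases by $\log(\beta/a)\ge(\beta-a)/\beta$. The loss of each other class changes only on $B(x,s+2\epsilon)$, where it increases by at most
$$
\log\frac{1-a}{1-\beta}\le\frac{\beta-a}{1-\beta}.
$$
For $z,w\in B(x,R)$, we have $p_y(z)/\beta\ge e^{\delta/2}\sum_{j\ne y}p_j(w)/(1-\beta)$. The optimal loss is finite, so optimality implies $e^{\delta/2}F(s)\le F(s+2\epsilon)$ whenever $s+2\epsilon\le R$.

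Starting at $s=\epsilon$, iterate this at least $R/(2\epsilon)-3/2$ times. Since $F(\epsilon)\ge(\beta-\pi_y(x))\operatorname{vol}B(0,\epsilon)$ and $F(R)\le\beta\operatorname{vol}B(0,R)$,
$$
1-\frac{\pi_y(x)}\beta\le(R/\epsilon)^d\,e^{3\delta/4-\delta^2/(16G\epsilon)}=e^{3\delta/4}R^d .
$$
The right side is $o(\delta)$ because $d\ge2$. Thus $\pi_y(x)\ge(1-5\delta/4)\eta_y(x)$ for small $\epsilon$. ∎

## Appendix C. Proofs of Instability at Triple Junctions

### C.1 A Competitor with Smaller Boundary Area

For a polyhedral set $A$ with Euclidean unit normal $\nu$, let $\operatorname{Per}(A;t)=\int_{\partial A\cap B(0,t)}\|\nu\|_*$. For a classifier $V$ with polyhedral level sets, define
$$
\operatorname{TV}(V;t)=\sum_y\int_0^1\operatorname{Per}(\{V_y>\tau\};t)\,d\tau .
$$
The classifiers constructed below take one of their limit values at each discontinuity. By homogeneity, $\operatorname{TV}(\chi_0;t)=St^{d-1}$ for a constant $S$.

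**Lemma 12.** Under the assumptions of Theorem 9, there are $\sigma>0$ and $V\in\Pi$, using only classes $1,2,3$, such that $V=\chi_0$ outside $B(0,1/2)$ and
$$
\operatorname{TV}(V;t)=St^{d-1}-\sigma\qquad(t>1/2).
$$
The level sets of $V$ are polyhedral with a bounded number of faces.

**Proof.** We first work in the Euclidean unit disc of $E$, where a boundary segment $t$ has weighted length $N(t)$.

If the junction is unbalanced, convexity gives $z$ arbitrarily close to zero with $\sum N(a_{ij}-z)<\sum N(a_{ij})$. Replace the three segments from $0$ to $a_{ij}$ by those from $z$ to $a_{ij}$. The resulting deterministic classifier has smaller total boundary length.

In the remaining case, the norm is Euclidean, the angles are $120^\circ$, and randomization is allowed. Let $b_i$ lie on the bisector of sector $i$ at distance $1/10$ from the origin.

- On the triangle $b_1b_2b_3$, use barycentric coordinates as class probabilities.
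- On each triangle $a_{ij}b_ib_j$, extend them constantly along segments issuing from $a_{ij}$.
- Elsewhere, use $\chi_0$.

Inside the disc, the level-$\tau$ boundary of class 1 is the polygonal path through
$$
a_{12},\qquad\tau b_1+(1-\tau)b_2,\qquad\tau b_1+(1-\tau)b_3,\qquad a_{13}.
$$
We have $|a_{ij}-b_i|=\sqrt{0.91}$ and $|b_2-b_3|=\sqrt3/10$. The length of this path, averaged over $\tau$, is at most $2\sqrt{0.91}+\sqrt3/20<1.995$. The original length was $2$, and the other classes are symmetric.

If $d>2$, apply the planar modification over a cube of side $L$ in $E^\perp$. It saves a positive multiple of $L^{d-2}$ and creates additional boundary area $O(L^{d-3})$. Take $L$ large. In every dimension, finish by rescaling the modification into $B(0,1/2)$. ∎

### C.2 Limits of the Robustness Penalty

Write
$$
\mathcal P_h(\pi;t)=\frac1h\int_{B(0,t)}\sum_y(\pi_y-\pi_y^h).
$$
The next lemma is a simple case of the perimeter limit of Bungert and Stinson (2024). We include the argument for a general norm.

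**Lemma 13.** Let $1/2<t<3$.

1. For $W\in\{\chi_0,V\}$, we have $\limsup_{h\to0}\mathcal P_h(W;t)\le\operatorname{TV}(W;t)$.
2. If $h_n\to0$ and $\pi_n\to\chi_0$ in $L^1(B(0,3))$, then $\liminf\mathcal P_{h_n}(\pi_n;t)\ge St^{d-1}$.

**Proof.** Eroding a polyhedral set by $B(0,h)$ removes a slab of Euclidean thickness $h\|\nu\|_*$ along each facet. The remaining removed points lie within $O(h)$ of lower-dimensional faces. For each level set of $W$, the volume removed in $B(0,t)$ is therefore at most $h\operatorname{Per}+o(h)$. It is also $O(h)$ uniformly in the level. Integrating over levels proves statement 1.

For statement 2, take a smooth field $\xi$ compactly supported in $B(0,t)$, with $\|\xi\|<1$. Then $\pi_y^h(z)\le\pi_y(z+h\xi(z))$. A change of variables gives, uniformly in $\pi$,
$$
\frac1h\int_{B(0,t)}(\pi_y-\pi_y^h)\ge\int\pi_y\operatorname{div}\xi-o(1).
$$
Pass to the $L^1$ limit and take the supremum over $\xi$. By the divergence theorem, the result is the weighted perimeter of the class-$y$ region of $\chi_0$. Sum over $y$. ∎

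### C.3 Local Improvement and the Lower Bounds

Let $J=\{u_1=u_2=u_3\}$. Near $x_0$, it is a $C^1$ manifold of dimension $d-2$.

**Lemma 14.** There are $\lambda,c_0,\epsilon_0>0$ and a neighborhood $U$ of $x_0$ with the following property. Let $\epsilon<\epsilon_0$, $r=\lambda\sqrt\epsilon$ and $x\in J\cap U$. If $\pi\in\Pi$ satisfies
$$
\int_{B(x,3r)}\sum_y|\pi_y-\chi_y|\le c_0r^d,\tag{2}
$$
then some $\pi'\in\Pi$ equals $\pi$ outside $B(x,2r)$ and has $R_\epsilon(\pi')\le R_\epsilon(\pi)-c_0r^{d+1}$.

**Proof.** Let $L_0>0$ be a Lipschitz constant for $p_1,p_2,p_3$ near $x_0$. Choose $\lambda$ so that
$$
6L_0\lambda^2\operatorname{vol}B(0,3)=p_1(x_0)\sigma/2 .
$$
If the lemma fails, there are counterexamples $\pi_n$ with constants $c_n\to0$, radii $\epsilon_n\to0$ and centers $x_n\to x_0$ in $J$.

Use coordinates $z=(x-x_n)/r_n$. The attack radius becomes $h_n=\epsilon_n/r_n=r_n/\lambda^2\to0$. For $i,j\le3$, the rescaled functions $(u_i-u_j)/r_n$ converge locally uniformly to $\langle g_i-g_j,z\rangle$. Hence (2) gives $\pi_n\to\chi_0$ in $L^1(B(0,3))$.

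Averaging over radii yields $t_n\in[1,2]$ such that the shell $H_n=B(0,t_n+h_n)\setminus B(0,t_n-h_n)$ satisfies
$$
\int_{H_n}\sum_y|(\pi_n)_y-(\chi_0)_y|=o(h_n).
$$
Pass to a subsequence with $t_n\to t$. Let $\pi_n'$ equal $V$ on $B(0,t_n)$ and $\pi_n$ elsewhere. We suppress $n$ and compare robust accuracies in the rescaled coordinates. They agree outside $B(0,t_n+h)$.

On the shell, $(\pi')_y^h\ge\min\{\pi_y^h,(\chi_0)_y^h\}$, so
$$
\pi_y^h-(\pi')_y^h\le|\pi_y-(\chi_0)_y|+(\chi_0)_y-(\chi_0)_y^h .
$$
The integral of the right side over $H_n$ is $o(h)$. For the last difference, apply both parts of Lemma 13 to $\chi_0$ at radii $t\pm\delta$ and let $\delta\to0$.

Let $\bar p$ be the supremum of all class densities on the rescaled ball $B(0,3)$. Then $\bar p\to p_1(x_0)$, and $p_i\ge\bar p-6L_0r$ there for $i\le3$. Since $\sum_y\pi_y=\sum_yV_y=1$, the gain inside the shell is at least
$$
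\bar p\,h\big[\mathcal P_h(\pi;t_n-h)-\mathcal P_h(V;t_n-h)\big]-6L_0r\operatorname{vol}B(0,3).
$$
Lemmas 12 and 13, with monotonicity in the radius, show that the bracket is at least $\sigma-o(1)$.

Using $r=\lambda^2h$ and returning to the original coordinates, the total gain is at least
$$
r^{d+1}\lambda^{-2}\big(p_1(x_0)\sigma/2-o(1)\big).
$$
This exceeds $c_nr^{d+1}$ for large $n$, a contradiction. ∎

**Proof of Theorem 9.** As $r\to0$ and $x\to x_0$ in $J$, the function $M(x+rz)/r$ converges locally uniformly to a continuous function that vanishes only on a null set. After shrinking $U$ and $\epsilon_0$, there is thus $\delta>0$ such that
$$
\operatorname{vol}\big(B(x,3r)\cap\{M\le\delta r\}\big)\le c_0r^d/4\qquad(x\in J\cap U).
$$
If (2) fails, it follows that
$$
\int_{B(x,3r)\cap\{M>\delta r\}}\big(1-\pi_{\chi(z)}(z)\big)\,dz\ge c_0r^d/4.\tag{3}
$$

By Lemma 14, a minimizer violates (2) at $x_0$. It therefore differs from $\chi$ at a point of $B(x_0,3r)$ with margin greater than $\delta r$. The margin is Lipschitz near $x_0$ and vanishes on $\Gamma$, which proves statement 1.

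For statement 2, choose at least $c_1r^{2-d}$ points of $J\cap U$ whose balls of radius $3r$ are disjoint. If (2) holds on at least half of these balls, apply Lemma 14 on each of them. The gains add, because the modifications lie in the balls of radius $2r$ and $2\epsilon<r$. This gives $\mathcal E_\epsilon(\pi)\ge c_0c_1r^3/2$.

Otherwise (3) holds on at least half of the balls. In the identity
$$
\mathcal E_0(\pi)=\int\sum_y\big(\max_jp_j-p_y\big)\pi_y ,
$$
each such ball contributes at least a constant times $r^{d+1}$. Hence $\mathcal E_0(\pi)\ge c_2r^3$. Substituting $r=\lambda\sqrt\epsilon$ finishes the proof. ∎

## Appendix D. Proofs for Gaussian Mixtures

Throughout this appendix we use closed attack balls, as Appendix A permits.

**Proof of Theorem 10(1).** Let $\Delta_{yj}=u_y-u_j$ and $\nu_{yj}=(\mu_y-\mu_j)/|\mu_y-\mu_j|$. Put $r=D\sqrt\epsilon$, with $D$ chosen below. Take a smooth $\phi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Define
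$$
\xi_y=\sum_{j\ne y}\nu_{yj}\,\phi(\Delta_{yj}/r)\prod_{k\ne y,j}\big(1-\phi(\Delta_{yk}/r)\big),\qquad\Phi_y(z)=z+\epsilon\xi_y(z).
$$
The scalar coefficients sum to at most one, so $|\xi_y|\le1$. The derivative of $\xi_y$ is $O(1/r)$, so $\Phi_y$ is a diffeomorphism for small $\epsilon$. With $q_y=(p_y\circ\Phi_y)\det\nabla\Phi_y$, a change of variables gives
$$
1-R_\epsilon(\pi)\le\sum_y\int q_y\pi_y .\tag{4}
$$
For $|z|\le1/r$ and small $\epsilon$, we have $|q_y-p_y|\le C_0(\epsilon/r)p_y$, with $C_0$ independent of $D$. Choose $D^2=8C_0$. The masses of $p_y$ and $q_y$ outside this ball are exponentially small in $1/r^2$.

Let $Z$ be the set where at least three log-densities are within $3r$ of the maximum. Its Gaussian measure is $O(r^2)$. Indeed, it is covered by intersections of two slabs of width $O(r)$ around distinct bisectors, and two such slabs are either transversal or, for small $r$, disjoint.

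We claim that
$$
q_y-q_j\ge\tfrac12(p_y-p_j)\qquad\text{on }(A_y\setminus Z)\cap\{|z|\le1/r\}.\tag{5}
$$
If $\Delta_{yj}\ge r$, then $p_y-p_j\ge rp_y/2$, while the total change in the two densities is at most $2C_0(\epsilon/r)p_y=rp_y/4$.

If $\Delta_{yj}<r$, every other class $k$ has $\Delta_{yk}>3r$ and $\Delta_{jk}>2r$. Locally, therefore, $\xi_y=\nu_{yj}=-\xi_j$. The two Gaussian means move toward their midpoint by $\epsilon$, so $\log(q_y/q_j)=\theta\Delta_{yj}$ with $\theta=1-2\epsilon/|\mu_y-\mu_j|$. By concavity,
$$
q_y-q_j\ge\theta\,(q_y/p_y)(p_y-p_j),
$$
which proves (5) for small $\epsilon$.

On $A_y\cap Z\cap\{|z|\le1/r\}$, inequality (5) holds up to an error $O(\epsilon/r)p_y$, whose integral is $O(\epsilon r)$. Thus (4) gives
$$
1-R_\epsilon(\pi)\le\sum_yP_y(\Phi_y(A_y))-\tfrac12\mathcal E_0(\pi)+O(\epsilon r).
$$

It remains to compare the sum with the robust accuracy of $\chi$. If $z\in A_y\setminus Z$, then $\Phi_y(z)$ lies more than $\epsilon$ inside every bisector bounding $A_y$. This is automatic when $\Delta_{yj}(z)\ge r$, and otherwise the point moves inward by exactly $\epsilon$.

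If $z\in A_y\cap Z$ and $\chi$ is not robustly correct for class $y$ at $\Phi_y(z)$, then at that point $|\Delta_{yj}|=O(\epsilon)$ and $|\Delta_{yk}|\le4r$ for distinct $j,k\ne y$. Such points have Gaussian measure $O(\epsilon r)$. Hence
$$
\sum_yP_y(\Phi_y(A_y))\le1-R_\epsilon(\chi)+O(\epsilon r),
$$
and $\epsilon r=O(\epsilon^{3/2})$. ∎

**Proof of Theorem 10(2).** Center the simplex at zero, let $\ell$ be its edge length, and put $v_y=(2\epsilon/\ell)\mu_y$. For a deterministic classifier, let $S_y$ be the set of points whose closed attack ball is labeled $y$.

Since $|v_i-v_j|=2\epsilon$, the sets $S_y-v_y$ are disjoint. The robust accuracy is therefore at most the Bayes accuracy of the mixture with means $\mu_y-v_y=(1-2\epsilon/\ell)\mu_y$. That mixture has the same Bayes regions $A_y$. For $\chi$, the identities $\langle v_y,\nu_{yj}\rangle=\epsilon$ show that $S_y-v_y=A_y$ up to null sets. Thus $\chi$ attains the bound. ∎

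**Proof of Corollary 11.** The circumcenter $x_0$ of the means is a triple junction with $g_i=\mu_i-x_0$. It is balanced exactly when the triangle is equilateral.

Theorem 9(2), applied to $\chi$ and to a minimizer, gives the lower bounds of order $\epsilon^{3/2}$. Theorem 10(1) gives the upper bounds. In the equilateral case, apply these arguments in $\Pi_{\rm rand}$ and use Theorem 10(2).

Finally, suppose the triangle is not equilateral and a deterministic minimizer is the argmax of distinct affine functions $l_1,l_2,l_3$. Fix $d$ affinely independent points $w$ in the relative interior of the facet between $A_i$ and $A_j$. By Corollary 4(2), the minimizer outputs $i$ at $w+C\epsilon\nu_{ij}$ and $j$ at $w-C\epsilon\nu_{ij}$, for a constant $C$.

Hence $l_i-l_j$ is nonconstant. After normalization to unit gradient, it is $O(\epsilon)$ at these $d$ points and is nondecreasing along $\nu_{ij}$. On bounded sets it is therefore within $O(\epsilon)$ of the signed distance to the Bayes bisector. This gives geometric error $O(\epsilon)$ near $x_0$, contradicting Theorem 9(1). ∎
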